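\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=0.8in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pc}{\mathscr{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\ev}{ev}
\allowdisplaybreaks

\title{Existence of Equilibrium for Time-Inconsistent Mean Field Games with L\'evy Noise: Two Sharp Thresholds}
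\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much noise a finite-horizon time-inconsistent mean field game needs in order to have a continuous or a smooth equilibrium. Agents control the drift, and the noise is an additive L\'evy process. There are two thresholds. First, let the noise be one-dimensional with an absolutely continuous L\'evy measure, or isotropic and unimodal in any dimension. Consider games whose data are bounded and uniformly continuous, together with their derivatives in the evaluation date, and whose drift is Lipschitz in the state. All such games have a relaxed Markov equilibrium with a continuous auxiliary value function, on every horizon, if and only if the noise has paths of infinite variation. Second, let the noise be any L\'evy process, with characteristic exponent $\psi$. All smooth periodic games with a unique smooth Hamiltonian maximizer have a smooth periodic equilibrium near the terminal time if and only if $\Re\psi(\xi)/|\xi|^{1/2}\to\infty$. For isotropic $\alpha$-stable noise the two conditions read $\alpha\ge1$ and $\alpha>1/2$.
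\end{abstract}

\section{Introduction}

In a mean field game (MFG) \cite{HMC,LL}, each agent responds to a flow of population distributions, and the responses must reproduce that flow. If the agent's ranking of future outcomes changes with the date of evaluation, as it does under non-exponential discounting, the response is itself an equilibrium of a game among her successive selves \cite{Strotz}. In continuous time it is described by a nonlocal system, the equilibrium Hamilton--Jacobi--Bellman (EHJB) equation \cite{BKM,EL,Yong}.

The general existence theory for this system rests on nondegenerate Brownian noise. Relaxed equilibria were obtained by vanishing entropy regularization in \cite{WYZZ} for one agent and in \cite{BWYZ} for MFGs. Wang and Zhou \cite{WZ}, whose paper is our starting point, gave a direct set-valued argument. There, uniform ellipticity turns weak convergence of policies into uniform convergence of the gradients of the value functions. L\"u, Ma and Wang \cite{LMW1} proved classical well-posedness with a controlled diffusion coefficient, again under uniform ellipticity.

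Much less is known without this hypothesis. For deterministic dynamics, Ekeland and Lazrak \cite{EL} announce a local existence theorem of Ekeland and Nirenberg for analytic data. L\"u, Ma and Wang \cite{LMW2} show that a degenerate diffusion problem may have no continuous equilibrium. They prove existence when the diffusion is locally uniformly elliptic off a closed set on which the state is frozen. By contrast, the value function of a time-consistent problem with regular data is continuous, and smooth near the terminal time, with no noise at all. So noise is a structural ingredient of the time-inconsistent theory, and one would like to know how much of it is needed. L\'evy processes fill the range between Brownian motion and no noise, and they allow a precise answer. Time-consistent MFGs with such noise are studied in \cite{CG,EJ}.

We consider drift control with an additive L\'evy noise $Z$ and prove two results.
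\begin{itemize}
\item \emph{Every horizon} (Theorem \ref{thm:global}). Let $Z$ be one-dimensional with an absolutely continuous L\'evy measure, or isotropic unimodal. Every game satisfying the boundedness and continuity conditions of Assumption \ref{as:data} has a relaxed equilibrium with a continuous auxiliary value function if and only if $Z$ has infinite variation. The existence part holds for a wider class of noises (Theorem \ref{thm:exist}).
\item \emph{Short horizons} (Theorem \ref{thm:local}). Let $Z$ be any L\'evy process in $\R^d$, with exponent $\psi$. Every smooth periodic game with a unique smooth Hamiltonian maximizer has a smooth periodic equilibrium near the terminal time if and only if $\Re\psi(\xi)/|\xi|^{1/2}\to\infty$. When the condition holds, the smooth equilibrium is unique on short horizons. When it fails, one such game has no smooth equilibrium on any horizon.
\end{itemize}
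For example, Cauchy and normal inverse Gaussian noise pass both tests. Stable noise of index in $(1/2,1)$ passes only the second, and variance gamma noise passes neither.

Near the first threshold we have no gradient estimate for the value function, no density estimate for the state, and no uniqueness theorem for the closed-loop equation. We replace all three by a modulus of continuity, in total variation, for the transition kernels. It depends on the drift only through its supremum norm. In general dimension we derive it from a Mineka-type coupling, in the form introduced for L\'evy-driven equations by Luo and Wang \cite{LW}. In dimension one we use a chain argument modeled on Erd\H{o}s's solution of the Littlewood--Offord problem \cite{Erdos}. We then pass to the limit in the kernels of approximate equilibria and recover the feedback afterwards. Related thresholds are known for scalar equations: see \cite{Silvestre} for H\"older estimates at order one, \cite{ADV} for shocks below order one, and \cite{DKSV} for an integral criterion for Burgers equations with regular radial kernels.

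The second threshold has no counterpart in the Bellman equation. If an earlier self disagrees with the current one about the marginal value of the action, the linearized EHJB system has eigenvalues $-\psi(k)\pm(iq\cdot k)^{1/2}$ at frequency $k$, where $q$ measures the disagreement. The noise must therefore dominate half a derivative. The same growth rate is known for the Prandtl equation \cite{GD}. We prove existence by an energy estimate. We prove nonexistence by a weighted inequality of Carleman type (cf.\ \cite{AN}), which shows that the nonlinear terms are too small to cancel an unstable forcing.

Our results do not contain the theorem of \cite{WZ}, which allows a state-dependent volatility and coefficients that are only measurable in the state. From \cite{WZ} we take the use of a set-valued fixed point in the pair of policy and flow. From \cite{LMW1,LMW2} we take the notion of a continuous equilibrium and the reduction to an ordinary control problem with an unknown source term.

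Section \ref{subsec:not} fixes notation and Section \ref{sec:model} describes the model. Section \ref{sec:global} treats arbitrary horizons and Section \ref{sec:local} treats short ones.

\subsection{Notations}\label{subsec:not}

Let $Z$ be a L\'evy process in $\R^d$ with Gaussian covariance $\Sigma$, L\'evy measure $\Pi$, generator $\Lc$ and exponent $\psi$, so that $\E e^{i\xi\cdot Z_t}=e^{-t\psi(\xi)}$. It has finite variation if and only if $\Sigma=0$ and $\int(|z|\wedge1)\Pi(dz)<\infty$; see \cite{Sato}. We recall that $|\psi(\xi)|\le C(1+|\xi|^2)$ and that $\sqrt{\Re\psi}$ is subadditive. We call $Z$ \emph{isotropic unimodal} if $\Sigma$ is a multiple of the identity, possibly zero, and $\Pi$ has a density that is a nonincreasing function of $|z|$. The translate of a measure $\mu$ by $z$ is denoted by $\mu_z$.

The space $\Pc(\R^d)$ of probability measures carries the bounded Lipschitz metric. The space of flows $\mathscr M=C([0,T];\Pc(\R^d))$ carries the corresponding uniform metric $\dd$, which is complete. We write $D$ for the gradient in $x$.

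``Periodic'' means $2\pi$-periodic in each coordinate of $x$. For a periodic function $f$ with values in a Hilbert space, set $\|f\|_\sigma^2=\sum_{k\in\Z^d}\langle k\rangle^{2\sigma}|\hat f_k|^2$, where $\langle k\rangle=(1+|k|^2)^{1/2}$. The associated scalar product is $\langle\cdot,\cdot\rangle_\sigma$.

\section{Model Setup}\label{sec:model}

The action space $U\subset\R^\ell$ is compact, and the initial law is $\nu\in\Pc(\R^d)$. A game is given by a drift $b(s,x,m,a)$, a running reward $r(t,s,x,m,a)$ and a terminal reward $F(t,x,m)$. Here $s\in[0,T]$ is the current date and $t\in[0,T]$ is the date of the self who evaluates. Rewards depending on the lag $s-t$, as in \cite{WZ}, are a special case. A tilde denotes integration in $a$ against a measure $\varpi\in\Pc(U)$.

\begin{Assumption}\label{as:data}
The functions $b,r,\partial_tr,F,\partial_tF$ are bounded and uniformly continuous, and $b$ is Lipschitz in $x$, uniformly in its other arguments. We fix $K>0$ with $|b|\le K$.
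\end{Assumption}

\begin{Definition}
Fix $m\in\mathscr M$. A \emph{control from $(s,x)$} is a pair $(X,\varpi)$, on a filtered probability space where $Z$ is a L\'evy process, such that $\varpi$ is a progressively measurable $\Pc(U)$-valued process and
\begin{equation}\label{eq:state}
X_l=x+\int_s^l\tilde b(u,X_u,m_u,\varpi_u)\,du+Z_l-Z_s,\qquad l\in[s,T].
\end{equation}
A \emph{policy} is a Borel map $\pi:[0,T]\times\R^d\to\Pc(U)$ together with Borel transition kernels $(P_{s,l})$. We require that from every $(s,x)$ there is a control with $\varpi_l=\pi(l,X_l)$ whose state is Markov with these kernels.
\end{Definition}

If the closed-loop equation is well posed, then $\pi$ determines the kernels. Write $\E_{s,x}$ for expectation under the policy, and define the auxiliary value function
$$
V(t,s,x)=\E_{s,x}\Big[\int_s^T\tilde r(t,l,X_l,m_l,\pi(l,X_l))\,dl+F(t,X_T,m_T)\Big].
$$
Set $J(s,x)=V(s,s,x)$ and $W(s,x)=-\partial_tV(t,s,x)|_{t=s}$. Insert $r(s,l,\cdot)=r(l,l,\cdot)-\int_s^l\partial_tr(t,l,\cdot)dt$ and the analogous formula for $F$ into the definition of $J$. Fubini's theorem and the Markov property then give
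\begin{equation}\label{eq:JW}
J(s,x)=\E_{s,x}\Big[\int_s^T\big(\tilde r(l,l,X_l,m_l,\pi(l,X_l))+W(l,X_l)\big)dl+F(T,X_T,m_T)\Big].
\end{equation}

\begin{Definition}\label{def:eq}
A policy and a flow $m$ form a \emph{relaxed equilibrium} if the following hold.
\begin{itemize}
\item[(a)] For every $(t,x)\in[0,T)\times\R^d$, with the supremum taken over all controls from $(t,x)$,
\begin{equation}\label{eq:spike}
\limsup_{h\downarrow0}\frac1h\Big(\sup\E\Big[\int_t^{t+h}\tilde r(t,l,X_l,m_l,\varpi_l)\,dl+V(t,t+h,X_{t+h})\Big]-J(t,x)\Big)\le0 .
\end{equation}
\item[(b)] $m_t=\nu P_{0,t}$ for all $t\in[0,T]$.
\end{itemize}
The equilibrium is \emph{continuous} if $V$ is continuous on $\{t\le s\}\times\R^d$. An equilibrium on $[t_0,T]$ is defined in the same way, with $t_0$ in place of $0$.
\end{Definition}

\begin{Remark}
Condition (a) is the response condition of \cite{WZ}, required uniformly over all deviations as in \cite{LMW2}. In the uniformly elliptic setting of \cite{WZ}, every policy has a continuous $V$.
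\end{Remark}

\section{Existence of Continuous Equilibrium on Every Horizon}\label{sec:global}

We first estimate the transition kernels, then construct approximate equilibria, and then pass to the limit. The converse is proved last. Define the finite nonincreasing function
$$
\lambda(u)=\inf_{0<|z|\le u}(\Pi\wedge\Pi_z)(\R^d),\qquad u>0 .
$$

\begin{Assumption}\label{as:noise}
At least one of the following holds.
\begin{itemize}
\item[(i)] $\Sigma$ is positive definite.
\item[(ii)] $\int_0^1\lambda(u)\,du=\infty$.
\item[(iii)] $d=1$, $\Pi$ is absolutely continuous, and $\int(|z|\wedge1)\Pi(dz)=\infty$.
\end{itemize}
\end{Assumption}

For $\eps\in[0,1]$ let $Z^\eps=Z+\eps B$, where $B$ is an independent Brownian motion. Consider all processes
\begin{equation}\label{eq:class}
dX_l=\beta_l\,dl+dZ^\eps_l,\qquad |\beta_l|\le K,\quad \eps\in[0,1],
\end{equation}
with progressively measurable $\beta$. Uniformly over this class, $\sup_l|X_l-X_s|$ is tight, and $X_l-X_s\to0$ in probability as $l-s\to0$. A \emph{regular drift} is a continuous function $\beta(l,x)$ with $|\beta|\le K$ that is Lipschitz in $x$. No bound is imposed on its Lipschitz constant.

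\subsection{Continuity of the transition kernels}

\begin{Proposition}\label{prop:kernel}
Let Assumption \ref{as:noise} hold and let $\delta>0$. Let $P_{s,l}$ be the transition operators of $dX_l=\beta(l,X_l)dl+dZ_l^\eps$. Then
$$
|P_{s,l}\phi(x)-P_{s,l}\phi(y)|\to0\qquad\text{as }|x-y|\to0,
$$
uniformly over $\eps\in[0,1]$, regular drifts $\beta$, times with $l-s\ge\delta$, and continuous $\phi:\R^d\to[0,1]$.
\end{Proposition}

\begin{proof}
\textbf{Step 1.} Assume (i). By Girsanov's theorem and Pinsker's inequality, $P_{s,s+v}(x,\cdot)$ is within $C\sqrt v$ of the law of $x+Z^\eps_v$ in total variation. The laws of $x+Z_v^\eps$ and $y+Z_v^\eps$ are within $C|x-y|/\sqrt v$ of each other. Take $v=|x-y|\le\delta$ and use the Markov property.

\textbf{Step 2.} Assume (ii). Let $h=(l-s)/n$, and put
$$
\theta(\rho)=1-e^{-\min\{h\lambda(\rho),1\}}\ \ge\ \tfrac12\min\{h\lambda(\rho),1\}.
$$
We claim that for $0<|z|\le\rho$ there are two copies of $Z_h^\eps$ whose difference equals $z$ and $-z$ with probability $\theta(\rho)/2$ each, and vanishes otherwise. This is trivial if $\lambda(\rho)=0$. If not, choose $\mu\le\Pi\wedge\Pi_z$ of mass $\min\{\lambda(\rho),1/h\}$. Since $\frac12(\mu+\mu_{-z})\le\Pi$, the process $Z^\eps$ has an independent compound Poisson summand with this L\'evy measure. Its first jump occurs before time $h$ with probability $\theta(\rho)$. This jump can be written as $\xi-\iota z$, where $\xi$ has law proportional to $\mu$ and $\iota\in\{0,1\}$ is an independent fair bit. Flipping $\iota$ gives the second copy.

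Consider the Euler scheme $\phi_0=\phi$, $\phi_{k+1}(x)=\E\phi_k(x+h\beta(l-(k+1)h,x)+Z_h^\eps)$. Let $\Omega_k(u)=\sup_{|x-y|\le u}|\phi_k(x)-\phi_k(y)|\le1$. The drift step increases distances by at most $2Kh$. Hence the coupling gives
\begin{equation}\label{eq:rec}
\Omega_{k+1}(u)\le(1-\theta(\rho))\,\Omega_k(\rho)+\tfrac12\theta(\rho)\,\Omega_k(2\rho),\qquad\rho=u+2Kh .
\end{equation}
Fix $\rho_0>0$ and set
$$
\kappa(u)=\frac18\min\Big\{\frac{\lambda(u)}{2K},\frac1u\Big\},\qquad \omega(u)=\exp\Big(-\int_{u\wedge\rho_0}^{\rho_0}\kappa\Big).
$$
If $\lambda(u_j)\ge2K/u_j$ along a sequence $u_j\to0$, then $\int_{u_j/2}^{u_j}\kappa\ge1/16$ for every $j$. Otherwise $\kappa$ is a multiple of $\lambda$ near $0$. In both cases $\int_0^{\rho_0}\kappa=\infty$, so $\omega(0+)=0$. Moreover,
\begin{equation}\label{eq:omega}
\omega(2u)\le\tfrac32\omega(u),\qquad \omega(\rho+2Kh)\le e^{2Kh\kappa(\rho)}\omega(\rho)\le e^{\theta(\rho)/4}\omega(\rho)\quad\text{for }\rho\ge2Kh .
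\end{equation}
We show by induction that
$$
\Omega_k(u)\le\omega(u+2Kh)+(1-\theta(\rho_0)/2)^k .
$$
This is clear if $k=0$ or if $\rho=u+2Kh\ge\rho_0$. If $\rho<\rho_0$, then $\theta:=\theta(\rho)\ge\theta(\rho_0)$, and \eqref{eq:rec}--\eqref{eq:omega} give
$$
\Omega_{k+1}(u)\le(1-\tfrac\theta4)\,\omega(\rho+2Kh)+(1-\tfrac\theta2)(1-\theta(\rho_0)/2)^k\le\omega(\rho)+(1-\theta(\rho_0)/2)^{k+1}.
$$
Since $\beta$ is regular, the Euler scheme converges pathwise as $n\to\infty$. Therefore
$$
|P_{s,l}\phi(x)-P_{s,l}\phi(y)|\le\omega(|x-y|)+e^{-\delta\lambda(\rho_0)/2}.
$$
As $\lambda(0+)=\infty$, the last term is arbitrarily small for small $\rho_0$.

\textbf{Step 3.} Assume (iii). After a reflection, $\int_0^1z\,\Pi(dz)=\infty$. For $c>0$ write $Z^\eps=Z'+Z''$, where $Z'$ is the sum of the jumps of modulus greater than $c$. The jump rate $L$ of $Z'$ tends to infinity as $c\to0$. Let $\omega_c(z)$ be the total variation distance between the jump law of $Z'$ and its translate by $z$. By absolute continuity, $\omega_c(z)\to0$ as $z\to0$.

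Let $X^x$ be the solution started at $(s,x)$ and driven by $Z''$ alone. Conditioning on the time of the first jump of $Z'$ gives
$$
|P_{s,l}\phi(x)-P_{s,l}\phi(y)|\le e^{-L\delta}+\int_0^{l-s}Le^{-Lv}\,\E\,\omega_c(X^y_{s+v}-X^x_{s+v})\,dv .
$$
So it suffices to show, for fixed $c,v>0$, that $X^y_{s+v}-X^x_{s+v}\to0$ in probability as $y-x\downarrow0$, uniformly in the other parameters.

Call a jump of $Z''$ of size $z$ at time $s+u$ \emph{overtaking} if $0<u\le v$ and $z>y-x+2Ku$. The number $N$ of overtaking jumps is Poisson with mean
$$
M=\int_0^v\Pi\big((y-x+2Ku,c]\big)\,du ,
$$
and $M\to\infty$ as $y-x\downarrow0$. Realize these jumps as the first $N$ terms of an i.i.d.\ sequence of time--size pairs, independent of $N$ and of the rest of the noise. Let $X^{x,n}$ be the solution that uses the first $n$ terms.

Let $n<n'$. At the earliest of the additional jumps, $X^{x,n'}$ moves above $X^{y,n}$, because their gap just before that time $s+u$ is at most $y-x+2Ku$. It stays above, since the drift is Lipschitz and all additional jumps are positive. Hence the random intervals $I_n=[X^{x,n}_{s+v},X^{y,n}_{s+v})$, $n\ge0$, are pairwise disjoint. For every $\zeta\in\R$,
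$$
\P(X^x_{s+v}\le\zeta<X^y_{s+v})=\sum_n\P(N=n)\P(\zeta\in I_n)\le\max_n\P(N=n)\le M^{-1/2}.
$$
Summing over $\zeta\in x+\eta\Z$ with $|\zeta-x|\le R+\eta$, we get
$$
\P(X^y_{s+v}-X^x_{s+v}>\eta)\le\P(|X^x_{s+v}-x|>R)+(2R/\eta+3)M^{-1/2}.
$$
Let $y-x\downarrow0$ and then $R\to\infty$.
\end{proof}

\subsection{Approximate equilibria by a set-valued fixed point}

In this subsection $\eps>0$ is fixed. We use the noise $Z^\eps$, and we replace $F$ by its mollification $F^\eps$ in $x$ at scale $\eps$. Let $\mathscr K\subset\mathscr M$ be the closed convex hull of the marginal flows of all processes \eqref{eq:class} with initial law $\nu$. These flows are tight and equicontinuous, so $\mathscr K$ is compact.

\begin{Lemma}\label{lm:linear}
Let $\beta$ be a regular drift, let $f$ be bounded and continuous, and let $g\in C_b^2$. There is a bounded continuous $v$ with $v(T,\cdot)=g$ such that
\begin{equation}\label{eq:ito}
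\E v(s,X_s)-v(t,x)=\E\int_t^s\big[(\beta'_l-\beta(l,X_l))\cdot Dv(l,X_l)-f(l,X_l)\big]dl
\end{equation}
whenever $dX_l=\beta_l'dl+dZ^\eps_l$, $X_t=x$, and $\beta'$ is bounded and progressively measurable. The gradient $Dv$ has a bound and a modulus of continuity in $(s,x)$ that depend on $(\beta,f,g)$ only through $K$, $\|f\|_\infty$ and $\|g\|_{C^2_b}$.
\end{Lemma}

\begin{proof}
The semigroup $S$ of $Z^\eps$ has a Gaussian factor, so $\|D^jS_u\phi\|_\infty\le Cu^{-j/2}\|\phi\|_\infty$ for $j=1,2$. Hence the equation
$$
v(s)=S_{T-s}g+\int_s^TS_{l-s}(\beta\cdot Dv+f)(l)\,dl
$$
is solved by contraction in the norm $\sup e^{-L(T-s)}(|v|+|Dv|)$, for large $L$. By interpolation, the $\frac12$-H\"older seminorm of $DS_u\phi$ is at most $Cu^{-3/4}\|\phi\|_\infty$. So $Dv$ is uniformly H\"older in $x$. Continuity in time follows from $Dv(s)=S_{s'-s}Dv(s')+O(\sqrt{s'-s})$. To get \eqref{eq:ito}, mollify $v$ in $x$, apply It\^o's formula, and remove the mollification by dominated convergence.
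\end{proof}

\begin{Proposition}\label{prop:approx}
Let Assumption \ref{as:data} hold. There are $m^\eps\in\mathscr K$ and a continuous feedback $\pi^\eps$ with the following properties. The closed-loop drift is regular, and $m^\eps$ is the marginal flow of the closed-loop process with initial law $\nu$. The associated functions $J^\eps,W^\eps$ satisfy
\begin{equation}\label{eq:super}
J^\eps(t,x)\ge\E\Big[J^\eps(s,X_s)+\int_t^s\big(\tilde r(l,l,X_l,m^\eps_l,\varpi_l)+W^\eps(l,X_l)\big)dl\Big]-\eps T
\end{equation}
for all $t\le s$ and all controls from $(t,x)$ with flow $m^\eps$ and noise $Z^\eps$.
\end{Proposition}

\begin{proof}
Let $m\in\mathscr K$, and let $\pi$ be a continuous feedback with regular closed-loop drift $\beta$. Then $W$ is continuous, and bounded independently of $(\pi,m)$. By \eqref{eq:JW} and \eqref{eq:ito}, $J$ is the function $v$ of Lemma \ref{lm:linear} for $f=\tilde r(l,l,x,m_l,\pi)+W$ and $g=F^\eps(T,\cdot,m_T)$. Therefore
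$$
\Hc^{\pi,m}(s,x,a)=b(s,x,m_s,a)\cdot DJ(s,x)+r(s,s,x,m_s,a)
$$
has a modulus of continuity in $(s,x)$ that is independent of $(\pi,m,a)$. Choose a smooth locally finite partition of unity $(\varphi_i)_{i\ge1}$ on $[0,T]\times\R^d$ with $\sum_i|D\varphi_i|$ bounded. Take its supports so small that every $\Hc^{\pi,m}(\cdot,\cdot,a)$ oscillates by at most $\eps/2$ on each of them. Fix a point $(s_i,x_i)$ in each support.

For $((\varpi^i),m)$ in the compact convex set $\Pc(U)^{\mathbb N}\times\mathscr K$, put $\pi=\sum_i\varphi_i\varpi^i$. Its closed-loop drift is regular, with a fixed Lipschitz constant. Let $\Phi((\varpi^i),m)$ be the set of pairs $((\bar\varpi^i),\bar m)$ such that $\bar m$ is the closed-loop marginal flow and each $\bar\varpi^i$ is carried by the maximizers of $\Hc^{\pi,m}(s_i,x_i,\cdot)$. This set is nonempty and convex.

If the arguments of $\Phi$ converge, then the drifts and rewards converge locally uniformly, and the states converge pathwise. So the flows converge, and $J$ converges pointwise. By equicontinuity, $DJ$ converges too. Thus $\Phi$ has a closed graph, and the Kakutani--Fan--Glicksberg theorem gives a fixed point. At this point,
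$$
\tilde\Hc^{\pi,m}(s,x,\pi(s,x))\ge\max_{a\in U}\Hc^{\pi,m}(s,x,a)-\eps\qquad\text{for all }(s,x).
$$
Substituting this in \eqref{eq:ito} gives \eqref{eq:super}.
\end{proof}

\subsection{Passage to the limit}

\begin{Theorem}[Existence of continuous equilibrium]\label{thm:exist}
Let Assumptions \ref{as:data} and \ref{as:noise} hold. For every $T>0$ and $\nu\in\Pc(\R^d)$ there is a continuous relaxed equilibrium.
\end{Theorem}

\begin{proof}
\textbf{Step 1.} We extract limits of the kernels. Let $P^\eps_{s,l}$ be the kernels of the feedback in Proposition \ref{prop:approx}. For bounded continuous $\chi$ on $[0,T]\times\R^d\times U$, put
$$
R^\eps_{s,l}\chi(x)=\E_{s,x}\int_s^l\tilde\chi(u,X_u,\pi^\eps(u,X_u))\,du .
$$
If $\phi$ and $\chi$ are continuous with compact support, then $P^\eps_{s,l}\phi(x)$ and $R^\eps_{s,l}\chi(x)$ are equicontinuous in $(s,l,x)$. In the variable $x$, Proposition \ref{prop:kernel} handles all times after $s+\delta$. Earlier times contribute at most $\delta\|\chi\|_\infty$ to $R^\eps$, and $P^\eps_{s,l}\phi$ is uniformly close to $\phi$ when $l-s$ is small. In the variables $s$ and $l$, use the Markov property and the uniform stochastic continuity of the class \eqref{eq:class}.

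By the Arzel\`a--Ascoli theorem and a diagonal argument, there is a sequence $\eps\to0$ along which $m^\eps\to m$ and
$$
P^\eps_{s,l}\phi(x)\to P_{s,l}\phi(x),\qquad R^\eps_{s,l}\chi(x)\to R_{s,l}\chi(x)
$$
locally uniformly in $(s,l,x)$. By tightness this extends to all bounded continuous $\phi$ and $\chi$, and the limits are continuous.

\textbf{Step 2.} We recover a feedback by differentiating $R$, as in the theory of relative densities \cite{AF}. The map $\chi\mapsto jR_{t,t+1/j}\chi(x)$ on $C(U)$ is a probability measure on $U$. Let $\pi(t,x)$ be its weak limit as $j\to\infty$ where this limit exists, and a fixed measure elsewhere. Then $\pi$ is Borel.

Fix $(s,x)$ and let $X^\eps$ be the closed-loop process started there. Consider the triple formed by its integrated drift, the path of $Z$, and the measure $\pi^\eps(u,X_u^\eps)(da)\,du$. The first entry is $K$-Lipschitz and the last lies in a compact set, so the triples are tight. Any limit in law yields a process $X$ and a random measure $\varpi_u(da)\,du$ that satisfy \eqref{eq:state}.

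Let $\mathcal G_t$ be the completed $\sigma$-field generated by $X$ and this measure up to time $t$. The process $X$ has no fixed times of discontinuity. So we may test the Markov property of $X^\eps$ against continuous functions of the past and use Step 1. We find that $Z_l-Z_t$ is independent of $\mathcal G_t$, and that for $s\le t\le l$,
\begin{equation}\label{eq:markov}
\E[\phi(X_l)\mid\mathcal G_t]=P_{t,l}\phi(X_t),\qquad
\E\Big[\int_t^l\tilde\chi(u,X_u,\varpi_u)du\Bigm|\mathcal G_t\Big]=R_{t,l}\chi(X_t).
\end{equation}
In particular, $X$ is Markov with kernels $P$.

Let $\chi$ range over a countable dense subset of $C(U)$. For a.e.\ $t$, almost surely, $t$ is a Lebesgue point of every $u\mapsto\tilde\chi(\varpi_u)$. Averaging from the left shows that $\varpi_t$ is $\mathcal G_t$-measurable. Averaging from the right, with \eqref{eq:markov} and conditional dominated convergence, gives $jR_{t,t+1/j}\chi(X_t)\to\tilde\chi(\varpi_t)$ a.s. Hence $\varpi_t=\pi(t,X_t)$ a.s.\ for a.e.\ $t$, and $(\pi,P)$ is a policy.

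Its value function is
$$
V(t,s,\cdot)=R_{s,T}[r(t,\cdot,\cdot,m_\cdot,\cdot)]+P_{s,T}[F(t,\cdot,m_T)],
$$
and the same formula holds for $\partial_tV$ with $\partial_tr$ and $\partial_tF$. By Step 1 and Assumption \ref{as:data}, $V$ and $W$ are continuous, and $J^\eps\to J$ and $W^\eps\to W$ locally uniformly. Also $m_t=\lim\nu P^\eps_{0,t}=\nu P_{0,t}$, which is condition (b).

\textbf{Step 3.} We verify condition (a). Let $(X,\varpi)$ be a control from $(t,x)$. Add an independent Brownian motion to the space, and solve \eqref{eq:state} with the same $\varpi$, the flow $m^\eps$ and the noise $Z^\eps$. By Gronwall's lemma the solutions converge uniformly to $X$ a.s. So \eqref{eq:super} gives, with $s=t+h$,
$$
J(t,x)\ge\E\Big[J(s,X_s)+\int_t^s\big(\tilde r(l,l,X_l,m_l,\varpi_l)+W(l,X_l)\big)dl\Big].
$$
By Assumption \ref{as:data}, $r(t,l,\cdot)=r(l,l,\cdot)+O(h)$ and $V(t,s,\cdot)=J(s,\cdot)+hW(s,\cdot)+o(h)$, uniformly. Hence the gain of the control in \eqref{eq:spike} is at most
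$$
\E\int_t^{s}\big[W(s,X_s)-W(l,X_l)\big]dl+o(h).
$$
Since $W$ is bounded and continuous, this is $o(h)$ uniformly over controls.
\end{proof}

\subsection{Necessity of infinite variation}

In the next example, as in the degenerate diffusion example of \cite{LMW2}, an earlier self distinguishes between courses of action that the current self values equally.

\begin{Proposition}\label{prop:fv}
Suppose that the first coordinate $Z^1$ has finite variation, and let $T>0$. Let $\vartheta$ be a smooth function that vanishes on $[T/2,T]$ and takes every value in $[0,2\pi]$ on $[0,T/2]$. For a suitable $A>0$, the game
$$
U=\{a\in\R^d:|a|\le2A\},\qquad b=a,\qquad r=-\tfrac12|a|^2,\qquad F(t,x)=A\cos(x_1+\vartheta(t))
$$
has no continuous relaxed equilibrium.
\end{Proposition}

\begin{proof}
Put $C_Z=\int(|z_1|\wedge4)\Pi(dz)<\infty$. Choose $\tau\in(0,T/2]$ with $C_Z\tau\le1/2$ and $\E\cos Z^1_\tau\ge0$, and let $A=17/\tau$. Suppose that a continuous equilibrium exists. Throughout the proof $s\ge T/2$, so that $V(s,s+h,\cdot)=J(s+h,\cdot)$.

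\textbf{Step 1.} We prove a minimum principle. Let $Q$ be bounded and continuous on $[T/2,T]\times\R^d$, with $Q(T,\cdot)=0$. Suppose that from each $(s,x)$ with $s<T$ some control satisfies $\E Q(s+h,X_{s+h})\le Q(s,x)+o(h)$. We claim that $Q\ge0$.

Otherwise $Q+\kappa(T-s)$ has a negative infimum $-c$ for some $\kappa>0$. Let $0<\eta<c$, and let $(s_0,x_0)$ be a point where this function is less than $-c+\eta$. Fix $\phi\in C_c^\infty$ with $0\le\phi\le1=\phi(0)$. The function $Q+\kappa(T-s)-\eta\phi(x-x_0)$ attains its minimum, at a point with $s<T$. Applying the hypothesis there, with It\^o's formula for $\phi$, gives $0\le-\kappa+C\eta$. This is false for small $\eta$.

\textbf{Step 2.} We show that $J$ is continuously differentiable in $x$. For $\eta\in\R$ let
$$
J^\eta(s,x)=J(s,x)+A\,\E_{s,x}[\cos(X^1_T+\eta)-\cos X_T^1].
$$
This equals $V(t,s,x)$ for some $t\le T/2$, so it is continuous. Hence so is
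$$
p(s,x):=-A\,\E_{s,x}\sin X_T^1=\frac{J^{1}(s,x)-J^{-1}(s,x)}{2\sin1}.
$$
The equilibrium control from $(s,x)$, translated by $y$, is a control from $(s,x+y)$. By \eqref{eq:spike} and the Markov property, Step 1 applies to $Q(s,x)=J(s,x+y)-J^{y_1}(s,x)$. Thus $J(s,x+y)\ge J^{y_1}(s,x)$ for all $y$.

Taking $y_1\in2\pi\Z$ shows that $J$ depends on $x$ only through $x_1$ modulo $2\pi$. Taylor's formula gives
$$
J(s,x+y)-J(s,x)\ge y_1p(s,x)-Ay_1^2/2 .
$$
Exchange $x$ and $x+y$ and use the continuity of $p$. It follows that $\partial_{x_1}J=p$. This derivative is uniformly continuous and bounded by $A$.

\textbf{Step 3.} We bound $\underline J(s)=\min_xJ(s,x)$ from both sides. Let $y$ minimize $J(s+h,\cdot)$, so that $p(s+h,y)=0$. Start the equilibrium process at $(s,y)$. Then $X^1_{s+h}=y_1+O(h)+S$, where $S$ is the sum of the jumps of $Z^1$ in $(s,s+h]$, and $\E[|S|\wedge4]\le C_Zh$. Since $r\le0$,
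$$
\underline J(s)\le J(s,y)\le\E_{s,y}J(s+h,X_{s+h})\le\underline J(s+h)+AC_Zh+o(h),
$$
uniformly in $s$. Therefore $\underline J(T-\tau)\le-A+AC_Z\tau\le-17/(2\tau)$.

On the other hand, Step 1 applies to the difference between $J$ and the payoff of any constant action. For $|x_1|\le4$, the action $(-x_1/\tau,0,\dots,0)$ gives
$$
J(T-\tau,x)\ge-8/\tau+A\,\E\cos Z_\tau^1\ge-8/\tau .
$$
By periodicity $\underline J(T-\tau)\ge-8/\tau$, a contradiction.
\end{proof}

\begin{Theorem}[The threshold for every horizon]\label{thm:global}
Let $Z$ be one-dimensional with an absolutely continuous L\'evy measure, or isotropic unimodal in $\R^d$. Fix $T>0$ and $\nu\in\Pc(\R^d)$. Every game satisfying Assumption \ref{as:data} has a continuous relaxed equilibrium if and only if $Z$ has infinite variation.
\end{Theorem}

\begin{proof}
Necessity is Proposition \ref{prop:fv}. For sufficiency we check Assumption \ref{as:noise}. If $\Sigma\ne0$, then (i) holds. If $\Sigma=0$ and $d=1$, then (iii) holds. In the remaining case, the radial monotonicity of the density gives $(\Pi\wedge\Pi_z)(\R^d)=2\Pi(\{y:y_1>|z|/2\})$. Hence $\int_0^1\lambda=2\int(2y_1^+\wedge1)\Pi(dy)=\infty$, and (ii) holds.
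\end{proof}

\section{Existence of Smooth Equilibrium on Short Horizons}\label{sec:local}

In this section $Z$ is an arbitrary L\'evy process in $\R^d$. The relevant condition is
\begin{equation}\label{eq:half}
\lim_{|\xi|\to\infty}\frac{\Re\psi(\xi)}{|\xi|^{1/2}}=\infty .
\end{equation}

\begin{Assumption}\label{as:smooth}
The functions $b,r,F$ are periodic. They are smooth in $(t,s,x,a)$ for $a$ in a neighborhood of $U$, and each derivative, including that of order zero, is bounded and Lipschitz in $m$. For some $R>\sup|DF|$ and all $|p|<R$, the function
$$
a\mapsto b(s,x,m,a)\cdot p+r(s,s,x,m,a)
$$
has a unique maximizer $\hat a(s,x,m,p)$ on $U$. It is smooth in $(s,x,p)$, with each derivative bounded and Lipschitz in $m$.
\end{Assumption}

A feedback is \emph{smooth} if $\pi=\delta_{\mathbf a(s,x)}$, where $\mathbf a$ is periodic and is continuous in $(s,x)$ together with all its $x$-derivatives. A \emph{smooth equilibrium} is an equilibrium with a smooth feedback.

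\subsection{Characterization of a smooth equilibrium}

Fix a flow $m$, and from now on use the time variable $\tau=T-s$ for $J$ and $W$. Regard $Y(\tau,x)=-\partial_tV(\cdot,T-\tau,x)$ as an element of the Hilbert space $H^1(0,T)$ of functions of $t$. Let $\ev_\tau$ be evaluation at $t=T-\tau$. These functionals are uniformly bounded, and $W=\ev_\tau Y$. Let $H(\tau,x,p)$ be the maximum value in Assumption \ref{as:smooth}, at the measure $m_s$, and put $G(\tau,x,p)=-\partial_tr(\cdot,s,x,m_s,\hat a)$. By the envelope theorem, $H_p=b(s,x,m_s,\hat a)$. The EHJB system is
\begin{equation}\label{eq:sys}
\begin{cases}
\partial_\tau J=\Lc J+H(\tau,x,DJ)+\ev_\tau Y,& J(0)=F(T,\cdot,m_T),\\
\partial_\tau Y=\Lc Y+H_p(\tau,x,DJ)\cdot DY+G(\tau,x,DJ),\quad& Y(0)=-\partial_tF(\cdot,\cdot,m_T).
\end{cases}
\end{equation}
A smooth solution is one that is periodic and $C^1$ in $\tau$ with values in every Sobolev space.

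\begin{Lemma}\label{lm:char}
If a smooth feedback satisfies \eqref{eq:spike}, then $(J,Y)$ is a smooth solution of \eqref{eq:sys} and $\mathbf a=\hat a(s,x,m_s,DJ)$, for as long as $|DJ|<R$. Conversely, if $(J,Y)$ is a smooth solution with $|DJ|<R$, then this formula defines a smooth feedback satisfying \eqref{eq:spike}.
\end{Lemma}

\begin{proof}
The noise is additive, so under a smooth feedback the state depends smoothly on its initial value, with deterministic bounds on the derivatives. Hence $V$ and its $t$-derivatives are smooth in $x$ and solve their Kolmogorov equations. By It\^o's formula, the left side of \eqref{eq:spike} equals
$$
\max_{a\in U}\Hc(a)-\Hc(\mathbf a(t,x)),\qquad \Hc(a)=b(t,x,m_t,a)\cdot DV(t,t,x)+r(t,t,x,m_t,a).
$$
Together with \eqref{eq:JW}, this proves the first assertion. For the converse, the Feynman--Kac formula identifies $Y$ with $-\partial_tV$ for the feedback $\mathbf a$. Then \eqref{eq:JW} identifies $J$ with the diagonal of $V$, and the displayed difference vanishes.
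\end{proof}

\subsection{Energy estimates and existence}

\begin{Lemma}\label{lm:comm}
Let $\sigma\ge1$. Let $\beta$ be a smooth periodic vector field, and let $f$ be a smooth periodic function with values in a Hilbert space. Then
$$
|\langle\beta\cdot Df,f\rangle_\sigma|\le C\|\beta\|_{d+2}\|f\|_\sigma^2+C\|f\|_{d+2}\|\beta\|_{\sigma-1/4}\|f\|_{\sigma+1/4}.
$$
\end{Lemma}

\begin{proof}
Let $\Lambda$ be the Fourier multiplier $\langle k\rangle^\sigma$. Integration by parts bounds $|\langle\beta\cdot D\Lambda f,\Lambda f\rangle_0|$ by the first term on the right. The remaining commutator term is at most
$$
\sum_{k=j+j'}\mathsf w\,|\hat\beta_j||\hat f_{j'}||\hat f_k|,\qquad \mathsf w=|\langle k\rangle^\sigma-\langle j'\rangle^\sigma|\,\langle k\rangle^\sigma|j'| .
$$
We have
$$
\mathsf w\le C|j|\langle j'\rangle^\sigma\langle k\rangle^\sigma+C|j'|\langle j\rangle^{\sigma-1/4}\langle k\rangle^{\sigma+1/4}.
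$$
For $|j|\le|j'|/2$ this follows from the mean value theorem. Otherwise it follows from $|j'|\le2|j|$ and $|k|\le3|j|$. Now use Young's inequality and $\sum_j|j||\hat\beta_j|\le C\|\beta\|_{d+2}$, and the same bound for $f$.
\end{proof}

\begin{Proposition}\label{prop:local}
Let Assumption \ref{as:smooth} and \eqref{eq:half} hold. If $T-t_0$ is small enough, then for every initial law there is exactly one smooth equilibrium on $[t_0,T]$.
\end{Proposition}

\begin{proof}
Fix $R'$ with $\sup|DF|<R'<R$. Multiply $H$ and $G$ by a smooth cutoff that equals one for $|p|\le R'$ and is supported in $\{|p|<R\}$. Condition \eqref{eq:half} implies that for every $A$ there is $C_A$ with
\begin{equation}\label{eq:diss}
\langle\Lc f,f\rangle_\sigma\le-A\|f\|_{\sigma+1/4}^2+C_A\|f\|_\sigma^2\qquad\text{for all }\sigma .
\end{equation}

\textbf{Step 1.} We solve \eqref{eq:sys} for a fixed flow $m$. Put $p=DJ$ and $\beta=H_p(\tau,x,p)$. Then
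$$
\partial_\tau p=\Lc p+\beta\cdot Dp+H_x(\tau,x,p)+D\ev_\tau Y .
$$
We measure $Y$ with half a derivative more than $p$. For integers $n\ge d+2$, let
$$
E_n=\|p\|_n^2+\|Y\|_{n+1/2}^2,\qquad \Gamma_n=\|p\|_{n+1/4}^2+\|Y\|_{n+3/4}^2 .
$$
Suppose that $E_{d+2}\le E_{d+2}(0)+1$. Moser's inequality \cite{Taylor} states that $\|\Phi(\cdot,p)\|_\sigma\le C(1+\|p\|_\sigma)$ for smooth $\Phi$ and $\sigma>0$, where $C$ depends on $p$ only through $\|p\|_\infty$. We apply it to $H_p$ and $H_x$, and to $G$ and $\partial_tG$ at each $t$. With Lemma \ref{lm:comm}, this gives
\begin{align*}
|\langle\beta\cdot Dp+H_x,p\rangle_n|&\le C_n(1+\|p\|_{n+1/4}^2),\\
|\langle D\ev_\tau Y,p\rangle_n|&\le C\|Y\|_{n+3/4}\|p\|_{n+1/4},\\
|\langle\beta\cdot DY+G,Y\rangle_{n+1/2}|&\le C_n\|Y\|^2_{n+1/2}+C_n(1+\|p\|_{n+1/4})\|Y\|_{n+3/4}.
\end{align*}
The sum is at most $C_n(1+\Gamma_n)$. By \eqref{eq:diss} with $A$ large, it follows that
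\begin{equation}\label{eq:energy}
E_n'\le C_n(1+E_n),
\end{equation}
with constants independent of $m$.

The same computation applies to the Fourier--Galerkin truncations of \eqref{eq:sys}, since the projections commute with $D$ and $\Lc$. The case $n=d+2$ gives a time $\tau_0>0$, independent of $m$ and of the truncation, on which the assumed bound persists. On $[0,\tau_0]$, \eqref{eq:energy} bounds every $E_n$. The equations then bound $J$ and the $\tau$-derivatives. So a subsequence converges with all $x$-derivatives, strongly for $J$ and weakly in $H^1(0,T)$ for $Y$. The system is linear in $Y$, so the limit is a smooth solution. After reducing $\tau_0$, it satisfies $|p|<R'$.

\textbf{Step 2.} We compare two smooth solutions, for flows $m$ and $m'$. Primes refer to the second solution. The differences $\bar p=p-p'$ and $\bar Y=Y-Y'$ satisfy
\begin{align*}
\partial_\tau\bar p&=\Lc\bar p+\beta\cdot D\bar p+D\ev_\tau\bar Y+[(\beta-\beta')\cdot Dp'+H_x-H_x'],\\
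\partial_\tau\bar Y&=\Lc\bar Y+\beta\cdot D\bar Y+[(\beta-\beta')\cdot DY'+G-G'].
\end{align*}
Take $n=d+2$. Since $H^{n+1/4}$ is an algebra, the bracketed terms have $H^{n+1/4}$ norm at most $C(\|\bar p\|_{n+1/4}+\dd(m,m'))$. Let $\bar E=\|\bar p\|_n^2+\|\bar Y\|^2_{n+1/2}$. As in Step 1, Lemma \ref{lm:comm} and \eqref{eq:diss} give
$$
\frac{d\bar E}{d\tau}\le C(\bar E+\dd(m,m')^2),\qquad \bar E(0)\le C\dd(m,m')^2 .
$$
Taking $m=m'$ shows that the smooth solution is unique. By Lemma \ref{lm:char} and continuation in $\tau$, each flow has exactly one smooth feedback satisfying \eqref{eq:spike} for $\tau\le\tau_0$. The bounds of Step 1 make $C$ independent of the flows, so $\|\beta-\beta'\|_\infty\le C\dd(m,m')$.

\textbf{Step 3.} The drifts are uniformly Lipschitz in $x$. Start the two closed-loop processes at time $t_0$ from the same random variable, with the same noise. By Gronwall's lemma they stay within $C(T-t_0)\dd(m,m')$ of each other. So for small $T-t_0$ the map from $m$ to the induced flow is a contraction. Its fixed point is the unique smooth equilibrium.
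\end{proof}

\subsection{Nonexistence below the threshold}

In the next game, each self prefers to rest now and wants later selves to move in the direction $q$.

\begin{Proposition}\label{prop:none}
Suppose that \eqref{eq:half} fails. There are $q\in\R^d$ and a smooth periodic function $f$ on $[0,T]\times\R^d$ such that the game
$$
U=\{a\in\R^d:|a|\le1\},\qquad b=a,\qquad r=-\tfrac12|a|^2+(s-t)\,q\cdot a+f(T-s,x),\qquad F=0
$$
has no smooth equilibrium on $[t_0,T]$ for any $t_0<T$. This game satisfies Assumption \ref{as:smooth}.
\end{Proposition}

\begin{proof}
Assumption \ref{as:smooth} holds with $R=1$ and $\hat a=p$.

\textbf{Step 1.} We choose $q$ and $f$. Since $\sqrt{\Re\psi}$ is subadditive and locally bounded, \eqref{eq:half} also fails along $\Z^d$. After extracting a subsequence, we obtain $C_1>0$, a unit vector $e$, and points $k_n\in\Z^d\setminus\{0\}$ with
$$
|k_{n+1}|\ge2|k_n|,\qquad e\cdot k_n\ge|k_n|/2,\qquad \Re\psi(k_n)\le C_1|k_n|^{1/2}.
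$$
Let $q=4(C_1+1)^2e$. Put $\omega_k=(iq\cdot k)^{1/2}$, the principal root, if $|q\cdot k|\ge1$, and put $\omega_k=1$ otherwise. Then $1\le|\omega_k|\le C\langle k\rangle^{1/2}$. Define $\mu_n=\omega_{k_n}-\psi(k_n)$. We have
$$
\rho_n:=\Re\mu_n=\sqrt{q\cdot k_n/2}-\Re\psi(k_n)\ge|k_n|^{1/2}.
$$
Set $c_n=\exp(-|k_n|^{1/8})$ and
$$
f(\tau,x)=e^{-1/\tau}\sum_nc_n\cos(k_n\cdot x+\tau\Im\mu_n),\qquad f(0,x)=0 .
$$
Since $|\mu_n|\le C|k_n|^2$, the function $f$ is smooth.

\textbf{Step 2.} We diagonalize the system. Suppose that a smooth equilibrium exists. Here $Y=W$ does not depend on $t$, and $DJ$ vanishes at $\tau=0$. By Lemma \ref{lm:char}, on some interval $[0,\tau_1]$,
$$
\partial_\tau J=\Lc J+W+\tfrac12|DJ|^2+f,\qquad \partial_\tau W=\Lc W+q\cdot DJ+DJ\cdot DW,\qquad J(0)=W(0)=0 .
$$
The variables $z_k^\pm=\omega_k\hat J_k\pm\hat W_k$ satisfy
\begin{equation}\label{eq:modes}
\frac{d}{d\tau}z_k^\pm=(-\psi(k)\pm\omega_k)z_k^\pm+\omega_k\hat f_k+N_k^\pm+L_k^\pm ,
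\end{equation}
where
$$
N_k^\pm=\tfrac12\omega_k\widehat{(|DJ|^2)}_k\pm\widehat{(DJ\cdot DW)}_k,\qquad L_k^\pm=\pm(iq\cdot k-\omega_k^2)\hat J_k .
$$
Let $\|\cdot\|$ be the $\ell^2$ norm over all $k$ and both signs. Then $\|(J,W)\|_0\le\|z\|$ and $\|L\|\le C\|z\|$. Moreover, $L^\pm_{k_n}=0$ for every $n$. The solution is bounded in $H^{4d+8}$, so interpolation gives
\begin{equation}\label{eq:N}
\|N\|\le C\|(J,W)\|_{d+2}^2\le C\|(J,W)\|_0^{3/2}\|(J,W)\|_{4d+8}^{1/2}\le C\|z\|^{3/2}.
\end{equation}
In particular, $\|N+L\|\le C_2\|z\|$ for some constant $C_2$.

\textbf{Step 3.} We show that $z$ is as flat at $\tau=0$ as the forcing. Let $\mu\in\mathbb C$, let $\phi$ be a real $C^2$ function, and let $y$ be a $C^1$ function vanishing at $0$ and $\tau_1$. Then
\begin{equation}\label{eq:carleman}
\int_0^{\tau_1}\phi''e^{2\phi}|y|^2\,d\tau\le\int_0^{\tau_1}e^{2\phi}|y'-\mu y|^2\,d\tau .
\end{equation}
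Indeed, put $v=e^{\phi-i\tau\Im\mu}y$ and $\gamma=\phi'+\Re\mu$. Integrating by parts, the right side equals
$$
\int|v'-\gamma v|^2=\int\big(|v'|^2+\gamma^2|v|^2+\phi''|v|^2\big).
$$

Take $\phi=1/(\tau+\eta)$ with $0<\eta\le\tau_1$. Reduce $\tau_1$ so that $\phi''\ge3C_2^2+1$ on $[0,\tau_1]$ for all such $\eta$. Let $\tau_2=\tau_1/2$, and let $\chi$ be smooth with $0\le\chi\le1$, $\chi=1$ on $[0,\tau_2]$ and $\chi(\tau_1)=0$. Apply \eqref{eq:carleman} to $y=\chi z_k^\pm$ with $\mu=-\psi(k)\pm\omega_k$, and sum. Using \eqref{eq:modes} and absorbing the term $N+L$, we get
$$
\int_0^{\tau_1}e^{2\phi}\|\chi z\|^2d\tau\le C\int_0^{\tau_1}e^{2/\tau}\big(\|f\|_{1/2}^2+|\chi'|^2\|z\|^2\big)d\tau<\infty .
$$
Letting $\eta\downarrow0$ shows that $e^{1/\tau}\|z\|\in L^2(0,\tau_2)$. By \eqref{eq:N},
\begin{equation}\label{eq:Nflat}
\int_0^{\tau_2}e^{3/(2\tau)}\|N\|\,d\tau<\infty .
\end{equation}

\textbf{Step 4.} We integrate \eqref{eq:modes} for the growing mode $z^+_{k_n}$. Since $\hat f_{k_n}=\frac12c_ne^{-1/\tau+i\tau\Im\mu_n}$,
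$$
\tfrac12\omega_{k_n}c_n\int_0^{\tau_2}e^{-\rho_n\tau-1/\tau}d\tau=e^{-\mu_n\tau_2}z^+_{k_n}(\tau_2)-\int_0^{\tau_2}e^{-\mu_n\tau}N^+_{k_n}\,d\tau .
$$
For large $n$, the interval $[\rho_n^{-1/2},\rho_n^{-1/2}+\rho_n^{-1}]$ lies in $[0,\tau_2]$, and $\rho_n\tau+1/\tau\le2\sqrt{\rho_n}+1$ on it. For all $\tau>0$ we have $\rho_n\tau+3/(2\tau)\ge\sqrt{6\rho_n}$. Taking moduli, and using \eqref{eq:Nflat} and $c_n\ge\exp(-\rho_n^{1/4})$, we find
$$
\frac1{2\rho_n}\exp\big(-\rho_n^{1/4}-2\sqrt{\rho_n}-1\big)\le Ce^{-\rho_n\tau_2}+Ce^{-\sqrt{6\rho_n}} .
$$
Since $\rho_n\to\infty$ and $\sqrt6>2$, this is impossible for large $n$.
\end{proof}

\begin{Theorem}[The threshold for short horizons]\label{thm:local}
Let $Z$ be a L\'evy process in $\R^d$, and fix $T>0$. The following are equivalent.
\begin{itemize}
\item[(i)] $\Re\psi(\xi)/|\xi|^{1/2}\to\infty$ as $|\xi|\to\infty$.
\item[(ii)] Every game satisfying Assumption \ref{as:smooth} has exactly one smooth equilibrium on $[t_0,T]$, for every initial law and all $t_0$ close enough to $T$.
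\item[(iii)] Every game satisfying Assumption \ref{as:smooth} has a smooth equilibrium on $[t_0,T]$, for some initial law and some $t_0<T$.
\end{itemize}
\end{Theorem}

\begin{proof}
Proposition \ref{prop:local} shows that (i) implies (ii), and (ii) implies (iii). Proposition \ref{prop:none} shows that (iii) implies (i).
\end{proof}

\begin{Remark}
For isotropic $\alpha$-stable noise, Theorem \ref{thm:global} gives the condition $\alpha\ge1$ and Theorem \ref{thm:local} gives $\alpha>1/2$. The game in Proposition \ref{prop:fv} satisfies Assumption \ref{as:smooth}. So for $1/2<\alpha<1$ it has a unique smooth equilibrium near $T$, but no continuous equilibrium on $[0,T]$.

Neither counterexample involves the population, so both thresholds come from the game among selves. Both counterexamples use a general dependence on the evaluation date, and we do not claim necessity within the games built from one prescribed discount function. Finally, Proposition \ref{prop:fv} does not exclude discontinuous equilibria, and Proposition \ref{prop:none} does not exclude equilibria of low regularity.
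\end{Remark}

\end{document}
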